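\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem*{definition*}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\mesh}{\|F\|_\infty}

\begin{document}
\title{A convexity proof of the approximation theorem for the $\alpha$-cut fuzzy best-worst method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fuzzy best-worst method of Ratandhara and Kumar fits triangular fuzzy weights to pairwise comparisons at a finite set $F$ of membership levels. Their main theorem says that the error of these weights over all levels exceeds the optimal error by at most the mesh of $F$. In arXiv:2311.00544 the optimum ranges over weights of arbitrary shape. We show, using three criteria, that the theorem is false in that form. It is true when the optimum ranges over triangular weights, as in later work on the method. It is also true for the unrestricted optimum when the fitted weights are piecewise linear. We prove both statements, with the original constant, in a few lines from one observation: the constraints at each level define a convex set. The same observation proves their second theorem, that the defuzzified weights of a criterion form an interval.
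\end{abstract}

\noindent\textbf{\textit{Keywords:}} Multi-criteria decision-making, Fuzzy best-worst method, $\alpha$-cut intervals, Degree of approximation, Convexity

\section{Introduction}

A decision that depends on several criteria usually requires weights for them. The Best-Worst Method (BWM) of Rezaei \cite{rezaei15} derives such weights from comparisons with the most and the least important criterion. Guo and Zhao \cite{guo} allowed the comparisons to be fuzzy numbers, and used three values from each. Ratandhara and Kumar \cite{rk} asked instead for a best fit over all $\alpha$-cut intervals. This problem has infinitely many constraints, so they keep only the levels in a finite set $F$ and use only triangular weights. Their Theorem~1 bounds the resulting loss by the mesh $\mesh$, called the Degree of Approximation (DoA).

That theorem cannot be proved as printed, because restricting the shape of the weights causes a loss which no refinement of $F$ removes. Our references to \cite{rk} concern its arXiv text of November 2023; we have not compared later versions. When Sharma and Kumar \cite[Section 2.2]{sk} review the method, they take the weights to be triangular in the full problem as well. For that formulation, which is therefore not ours, the bound holds and the argument of \cite{rk} applies. We give it a simpler proof, for every comparison system on the scale of \cite{rk} and every $F$. The same proof recovers the bound against the unrestricted optimum, provided that the fitted weights may bend at the levels in $F$.

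The argument of \cite{rk} shows that a quotient of endpoints is monotone in $\alpha$ and traps it in a two-sided chain of inequalities, with six families of quotients to be treated in this way. A separate argument, which differentiates a quotient and distinguishes cases by sign, gives their Theorem~2 on interval-weights. We replace both by the fact that the constraints become linear when denominators are cleared. No quotient has to be analysed, and the full problem need not attain its optimum.

Clearing denominators is the standard way to see that a linear-fractional function has convex sublevel sets \cite[Section 3.4]{boyd}. Related residuals appear in the linear BWM \cite{rezaei16} and in its fuzzy counterpart \cite{sk}, which has its own error bound. Those models change the objective, whereas we keep it. For mesh estimates in general semi-infinite programs see Still \cite{still}, and for piecewise linear fuzzy numbers see Coroianu et al.\ \cite{cgg}. Our proofs use no theorem from these works.

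Section 2 fixes the notation and Section 3 gives the counterexample. Section 4, whose proofs are independent of Section 3, contains the two theorems and a numerical example. Section 5 concludes.

\section{Preliminaries}

We describe a fuzzy number $\tilde v$ by its nested $\alpha$-cut intervals $[v^l(\alpha),v^u(\alpha)]$, $0\le\alpha\le1$, where level $0$ stands for the closure of the support. The Triangular Fuzzy Number (TFN) $(l,m,u)$, with $l\le m\le u$, has cuts $[l+\alpha(m-l),\,u-\alpha(u-m)]$.

Throughout, $F=\{0=\alpha_1<\dots<\alpha_s=1\}$ and $\mesh=\max_k(\alpha_{k+1}-\alpha_k)$. A fuzzy number is \emph{$F$-polygonal} if both endpoints are affine on each $[\alpha_k,\alpha_{k+1}]$. Every TFN is $F$-polygonal.

\begin{definition*}[\cite{rk}]
Let $b\ne w$ be the best and the worst of the criteria $1,\dots,n$, and put
\[
P=\{(b,j):j\ne b\}\cup\{(i,w):i\ne w\}.
\]
A \emph{Fuzzy Pairwise Comparison System} (FPCS) assigns to each $(i,j)\in P$ a judgment $\tilde a_{ij}$ from the scale
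\[
\tilde1=(1,1,1),\qquad \tilde k=(k-1,k,k+1)\quad(k=2,\dots,8),\qquad \tilde9=(9,9,9).
\]
\end{definition*}

Each endpoint $a$ of a judgment has slope $0$ or $\pm1$, so
\begin{equation}\label{lip}
|a(\alpha)-a(\beta)|\le|\alpha-\beta|.
\end{equation}

\begin{definition*}
A \emph{weight set} $W=(\tilde w_1,\dots,\tilde w_n)$ consists of non-negative fuzzy numbers with $w_j^l(0)>0$ for $j\ne b$, so that the quotients below are defined. It is triangular, or $F$-polygonal, if all its members are. Its error at level $\alpha$ is
\[
e_\alpha(W)=\max_{(i,j)\in P}\max\left\{
\left|\frac{w_i^l(\alpha)}{w_j^u(\alpha)}-a_{ij}^l(\alpha)\right|,\
\left|\frac{w_i^u(\alpha)}{w_j^l(\alpha)}-a_{ij}^u(\alpha)\right|\right\}.
\]
We write
\[
E(W)=\sup_{0\le\alpha\le1}e_\alpha(W),\quad
E_F(W)=\max_{\alpha\in F}e_\alpha(W),\quad
\epsilon^*=\inf_{W}E(W),\quad
\epsilon_T^*=\inf_{W\text{ triangular}}E(W).
\]
\end{definition*}

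The graded mean \cite{chen} of $\tilde v$ is $R(\tilde v)=\int_0^1\alpha\,(v^l(\alpha)+v^u(\alpha))\,d\alpha$, which is $(l+4m+u)/6$ for a TFN. A weight set is \emph{normalized} if $\sum_iR(\tilde w_i)=1$. Multiplying all weights by one positive constant changes no error. Hence this condition, or any other that can be met by rescaling, has no effect on the infima. (In \cite{rk} the normalization is written out only for triangular weights.)

\begin{definition*}[\cite{rk}]
An \emph{approximate weight set} for $F$ is a normalized triangular weight set that minimizes $E_F$ among triangular weight sets.
\end{definition*}

In this notation, Theorem 1 of \cite{rk} asserts that
\begin{equation}\label{printed}
|E(W)-\epsilon^*|\le\mesh\qquad\text{for every approximate weight set $W$ for $F$.}
\end{equation}

\section{Limitation of triangular weights}

The proof of \eqref{printed} in \cite{rk} begins by using an optimal weight set of the full problem as a competitor in the finite problem. Such a set need not be triangular, and this gap cannot be closed.

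\begin{proposition}\label{counter}
Let $n=3$, $b=1$, $w=3$, $\tilde a_{12}=\tilde1$ and $\tilde a_{13}=\tilde a_{23}=\tilde2$. Then
\begin{enumerate}
\item[(i)] $\epsilon^*=0$;
\item[(ii)] $E(W)>1/16$ for every triangular weight set $W$;
\item[(iii)] an approximate weight set exists for every $F$.
\end{enumerate}
Consequently \eqref{printed} fails whenever $\mesh\le1/16$.
\end{proposition}

\begin{proof}
(i) The cuts of $\tilde2$ are $[1+\alpha,3-\alpha]$. All errors vanish if $\tilde w_1=\tilde w_2=(1,1,1)$ and $\tilde w_3$ has the nested cuts $[1/(3-\alpha),\,1/(1+\alpha)]$.

(ii) Suppose that $W$ is triangular and $E(W)\le1/16$. Put $x=w_1^l(0)$ and $y=w_1^l(1)$. The pair $(1,2)$ at levels $1$ and $0$ gives
\[
\tfrac{16}{17}\,y\le w_2^u(1)\le w_2^u(0)\le\tfrac{16}{15}\,x,
\]
so $x>0$ and $y/x\le17/15$. Since $w_1^l$ and $w_3^u$ are affine, the pair $(1,3)$ at levels $0$, $1$ and $\frac12$ gives
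\[
\tfrac{16}{17}\,x+\tfrac{16}{33}\,y\le w_3^u(0)+w_3^u(1)=2w_3^u(\tfrac12)\le\tfrac{16}{23}\,(x+y).
\]
This rearranges to $y/x\ge99/85>17/15$, a contradiction.

(iii) For $\tilde w_1=\tilde w_2=(6,6,6)$ and $\tilde w_3=(2,3,6)$, the deviations are $0$ and $\alpha(1-\alpha)/(2\pm\alpha)\le1/4$. So the collection $S$ of normalized triangular weight sets with $E_F\le1/2$ is non-empty. In $S$, level $0$ gives $w_j^u(0)\le2w_1^l(0)$ and $w_1^u(0)\le4w_j^l(0)$ for $j=2,3$. Any two of the nine parameters are therefore within a factor $8$ of each other, and normalization places them in $[1/24,8/3]$. As $E_F$ is continuous there, $S$ is compact and the minimum is attained.
\end{proof}

The proposition covers the uniform grids with $17$ and $129$ levels used in \cite{rk}.

\section{The $\alpha$-cut method through convexity}

Collect the cuts of a weight set at level $\alpha$ in the vector
\[
W(\alpha)=\bigl(w_1^l(\alpha),w_1^u(\alpha),\dots,w_n^l(\alpha),w_n^u(\alpha)\bigr).
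\]
Let $K(\alpha,\epsilon)$ be the set of non-negative vectors $(l_1,u_1,\dots,l_n,u_n)$, with $l_j,u_j>0$ for $j\ne b$, such that
\[
|l_i-a_{ij}^l(\alpha)\,u_j|\le\epsilon\,u_j,\qquad
|u_i-a_{ij}^u(\alpha)\,l_j|\le\epsilon\,l_j\qquad\text{for all }(i,j)\in P.
\]
Then $e_\alpha(W)\le\epsilon$ means exactly that $W(\alpha)\in K(\alpha,\epsilon)$. Each displayed condition is a pair of linear inequalities, so \emph{$K(\alpha,\epsilon)$ is convex}. Also, \eqref{lip} and the triangle inequality give
\begin{equation}\label{shift}
K(\beta,\epsilon)\subseteq K(\alpha,\epsilon+h)\qquad\text{whenever }|\alpha-\beta|\le h.
\end{equation}

\subsection{Degree of approximation}

Part (a) below keeps the weights of \eqref{printed} and corrects the optimum. Part (b) keeps the optimum and corrects the weights. Its minimization problem is still finite, with $2n|F|$ unknown endpoints.

\begin{theorem}\label{main}
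Let an FPCS and a set of levels $F$ be given.
\begin{enumerate}
\item[(a)] If $W$ minimizes $E_F$ among triangular weight sets, then $0\le E(W)-\epsilon_T^*\le\mesh$.
\item[(b)] If $W$ minimizes $E_F$ among $F$-polygonal weight sets, then $0\le E(W)-\epsilon^*\le\mesh$.
\end{enumerate}
\end{theorem}

\begin{proof}
Given $\alpha\in[0,1]$, choose consecutive $p,q\in F$ with $p\le\alpha\le q$. By \eqref{shift}, the convex set $K(\alpha,E_F(W)+\mesh)$ contains $W(p)$ and $W(q)$. Since $W$ is affine on $[p,q]$, this set also contains $W(\alpha)$. Thus
\begin{equation}\label{key}
E(W)\le E_F(W)+\mesh.
\end{equation}
Let $V$ be a weight set, triangular in (a) and arbitrary in (b). By minimality, $E_F(W)\le E_F(V)\le E(V)$. In (b) this uses that linear interpolation of $V$ between the levels of $F$ gives an $F$-polygonal weight set with the same $E_F$. Substituting in \eqref{key} and taking the infimum over $V$ gives the upper bounds. The lower bounds hold by the definitions of $\epsilon_T^*$ and $\epsilon^*$.
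\end{proof}

\begin{remark}
Only property \eqref{lip} of the scale was used. For judgments of any shape with $L$-Lipschitz endpoints, the bound is $L\mesh$. If $W$ minimizes $E_F$ only to within $\delta$, the same proof adds $\delta$ to the bound.
\end{remark}

\begin{remark}
Part (a) shows what remains of \eqref{printed}. With $\gamma=\epsilon_T^*-\epsilon^*$, every approximate weight set satisfies
\[
\gamma\le E(W)-\epsilon^*\le\gamma+\mesh.
\]
So it satisfies the printed bound if $\gamma=0$, and violates it if $\mesh<\gamma$.

The printed bound also holds for every FPCS when $F=\{0,1\}$, the case that \cite{rk} identifies with the model of \cite{guo}. Given any weight set $V$, choose $m_i\in[v_i^l(1),v_i^u(1)]$ and form the TFNs $(v_i^l(0),m_i,v_i^u(0))$. Level $0$ is unchanged. At level $1$, the quotient $m_i/m_j$ lies between $v_i^l(1)/v_j^u(1)$ and $v_i^u(1)/v_j^l(1)$, both within $E(V)$ of $a_{ij}^l(1)=a_{ij}^u(1)$. Hence $E_F(W)\le\epsilon^*$, and \eqref{key} gives \eqref{printed}.
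\end{remark}

\subsection{Interval-weights}

Approximate weight sets need not be unique. Following the crisp treatment in \cite{rezaei16}, the method of \cite{rk} assigns to each criterion the centre of the range of its defuzzified weights. The next statement, Theorem~2 of \cite{rk}, shows that this value is attained.

\begin{theorem}\label{interval}
For each $k$, the values $R(\tilde w_k)$ taken over all approximate weight sets for $F$ form an interval.
\end{theorem}

\begin{proof}
Let $\epsilon$ be the infimum of $E_F$ over triangular weight sets. Regard such a set $W$ as the point of $\mathbb R^{3n}$ given by its parameters. Both $W(\alpha)$ and $R(\tilde w_k)$ are linear in this point. Approximate weight sets are defined by the linear conditions of order and normalization, together with $W(\alpha)\in K(\alpha,\epsilon)$ for $\alpha\in F$. They therefore form a convex set, whose image under a linear functional is an interval.
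\end{proof}

This argument does not require $0$ and $1$ to belong to $F$.

\subsection{Numerical example}

Take the FPCS of Proposition \ref{counter} and a uniform grid $F$ of mesh $h$. Let $W$ be the $F$-polygonal interpolant of the exact weights in part (i). Then $E_F(W)=0$, so Theorem \ref{main}(b) applies.

Here $E(W)$ can be found exactly. On a cell of the grid, an endpoint $t$ of $\tilde2$ runs through an interval $[A,B]$ with $B=A+h$. The matching endpoint of $\tilde w_3$ is $z/(AB)$, where $z=A+B-t\in[A,B]$. The deviation is $A+B-z-AB/z\ge0$, with maximum $(\sqrt B-\sqrt A)^2$. This is largest for $A=1$, so $E(W)=(\sqrt{1+h}-1)^2$.

\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
Number of levels & $2$ & $3$ & $17$\\
\hline
DoA $=h$ & $1$ & $0.5$ & $0.0625$\\
$E(W)$, rounded & $0.1716$ & $0.0505$ & $0.0009$\\
\hline
\end{tabular}
\end{center}

Every triangular weight set has error above $0.0625$, so polygonal weights with three levels already do better than all of them.

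\section{Conclusion and future directions}

The findings are as follows.
\begin{enumerate}
\item The DoA bound printed in \cite{rk}, which compares triangular weights with the unrestricted optimum, is false.
\item The bound holds for triangular weights against the triangular optimum, and for polygonal weights against the unrestricted optimum.
\item Both bounds and the theorem on interval-weights follow from the convexity of $K(\alpha,\epsilon)$.
\end{enumerate}
We have not determined the largest possible gap $\epsilon_T^*-\epsilon^*$ on this scale. Proposition \ref{counter} shows that it is at least $1/16$. It would also be useful to characterize the systems for which the gap vanishes.

\begin{thebibliography}{9}

\bibitem{boyd} S. Boyd and L. Vandenberghe. \emph{Convex Optimization}. Cambridge University Press, 2004.

\bibitem{chen} S.-H. Chen and C.-H. Hsieh. Graded mean integration representation of generalized fuzzy number. \emph{Journal of Chinese Fuzzy Systems}, 5(2):1--7, 1999.

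\bibitem{cgg} L. Coroianu, M. Gagolewski and P. Grzegorzewski. Piecewise linear approximation of fuzzy numbers: algorithms, arithmetic operations and stability of characteristics. \emph{Soft Computing}, 23:9491--9505, 2019.

\bibitem{guo} S. Guo and H. Zhao. Fuzzy best-worst multi-criteria decision-making method and its applications. \emph{Knowledge-Based Systems}, 121:23--31, 2017.

\bibitem{rk} H. M. Ratandhara and M. Kumar. An $\alpha$-cut intervals based fuzzy best-worst method for multi-criteria decision-making. arXiv:2311.00544, 2023.

\bibitem{rezaei15} J. Rezaei. Best-worst multi-criteria decision-making method. \emph{Omega}, 53:49--57, 2015.

\bibitem{rezaei16} J. Rezaei. Best-worst multi-criteria decision-making method: Some properties and a linear model. \emph{Omega}, 64:126--130, 2016.

\bibitem{sk} V. V. Sharma and M. Kumar. A linear $\alpha$-cut intervals based parsimonious fuzzy best-worst method with an application to warehouse location selection. arXiv:2607.22616, 2026.

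\bibitem{still} G. Still. Discretization in semi-infinite programming: the rate of convergence. \emph{Mathematical Programming}, 91:53--69, 2001.

\end{thebibliography}
\end{document}
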